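\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generation of nonexpansive semigroups in complete $\CAT(0)$ spaces with an asymptotically sharp error constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we strengthen the generation theorem of Chaipunya, Kohsaka and Kumam \cite[Theorem 5.2]{CKK} for a monotone vector field $A$ on a complete $\CAT(0)$ space. That theorem assumes the geodesic extension property and the surjectivity condition, and it bounds the error of the exponential formula by $2|Ax|t/\sqrt{k}$. We remove the geodesic extension property and replace the constant $2$ by $\min\{1/2,\,c_*\sqrt{1+1/k}\}$, where $c_*=\max_{s>0}(1-e^{-s^2/2})/s=0.45125\ldots$. Rotations of the plane show that $c_*$ is best possible. As far as we know, this is new even in Hilbert spaces. On locally compact spaces we also remove the surjectivity condition for everywhere defined, locally bounded fields and, when geodesics extend, for all densely defined fields. An example shows that local compactness is needed here.

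\medskip
\noindent{\bf Keywords:} Monotone vector field, Nonexpansive semigroup, Exponential formula, Sharp constant, Surjectivity condition, $\CAT(0)$ space.

\noindent{\bf 2020 MSC:} 47H20, 47H05, 53C23, 65J08.
\end{abstract}

\section{Introduction}

Crandall and Liggett \cite{CL} showed in 1971 that the resolvents $J_\lambda$ of an $m$-accretive operator on a Banach space generate a nonexpansive semigroup through the formula $S(t)x=\lim_k J_{t/k}^kx$. The formula was carried over to complete $\CAT(0)$ spaces by Jost \cite{Jost} and Mayer \cite{Mayer} for convex functions, and was studied further by Stojkovic \cite{Stoj}. Chaipunya, Kohsaka and Kumam \cite[Theorem 5.2]{CKK} then proved it for a monotone vector field $A$ on a complete $\CAT(0)$ space $(H,\rho)$, together with the estimate
\begin{equation}\label{eq:intro}
\rho(J_{t/k}^kx,S(t)x)\le C\,|Ax|\,\frac{t}{\sqrt k}\qquad(\forall x\in\dom A)
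\end{equation}
for $C=2$. They assumed that $H$ has the geodesic extension property and that $A$ satisfies the surjectivity condition. They asked whether the first assumption can be dropped, and whether the second follows from maximal monotonicity.

In linear spaces, the inequality of Kobayashi \cite{Kob} gives \eqref{eq:intro} with $C=1$; see also Nochetto and Savar\'e \cite{NS}. In Hilbert spaces, comparing the orbit with the piecewise linear interpolant of the iterates, as in Rulla \cite{Rulla} and Nochetto, Savar\'e and Verdi \cite{NSV}, readily gives $C=1/2$. The order $k^{-1/2}$ is optimal already for linear operators \cite{Rulla,GT}, but we know of no determination of the best constant for nonlinear monotone operators. The surjectivity condition holds for maximally monotone fields with full domain on Hadamard manifolds, by Li, L\'opez and Mart\'in-M\'arquez \cite{LLM}. Pischke \cite[Question 4.2]{Pis} asked whether this remains true in complete $\CAT(0)$ spaces. Chaipunya \cite[Theorems 4.6 and 4.10]{Chai} recently gave positive answers on the tripod and on proper Hilbert--Hadamard spaces whose half-spaces are convex.

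In this paper, we improve both the conclusion and the hypotheses of the generation theorem. Let $C_k$ be the least constant for which \eqref{eq:intro} holds, for a given $k$, in all complete $\CAT(0)$ spaces, with or without geodesic extension. We prove in Theorems \ref{thm:main} and \ref{thm:sharp} that
\begin{equation}\label{eq:cstar}
c_*^2\Big(1-\frac{1.3}{k}\Big)\le C_k^2\le\min\Big\{\frac14,\ c_*^2\Big(1+\frac1k\Big)\Big\},\qquad
c_*:=\max_{s>0}\frac{1-e^{-s^2/2}}{s}.
\end{equation}
The lower bound comes from rotations of the Euclidean plane. Thus, up to a factor $1+O(1/k)$, no monotone vector field on any complete $\CAT(0)$ space is worse than a rotation. The upper bound extends to unequal steps. On locally compact spaces, we also show that three large classes of monotone fields generate semigroups with no assumption on their resolvents (Theorem \ref{thm:surj}). This contains the quoted result of \cite{LLM} and removes the half-space condition from \cite[Theorem 4.10]{Chai}. Without local compactness, the question in \cite{Pis} has a negative answer (Example \ref{ex}).

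Note that several of our tools are classical. The convergence proof follows Kobayashi \cite{Kob}, and the integral inequality for orbits is modelled on B\'enilan \cite{Ben}. Removing the geodesic extension property from this part is elementary. The interpolant in Lemma \ref{lem:step} is the Hilbert space device mentioned above, and the use of a minimax theorem to obtain surjectivity follows the linear theory in Simons \cite{Sim}. Rotations are also extremal in a different problem, the decay of the proximal residual, by Gu and Yang \cite{GY}. The main new steps are the second estimate of Lemma \ref{lem:step}, which says that the iterates must slow down in order to leave the orbit, the Lyapunov function of Lemma \ref{lem:seq}, and the convexity statement of Proposition \ref{prop:convex}.

The paper proceeds as follows. Section 2 recalls what we need about tangent spaces and barycenters. Section 3 treats the surjectivity condition. Section 4 contains the estimates for a single resolvent step. In Section 5, we prove the generation theorem and the sharpness of its constant.

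\section{Preliminaries}

Throughout, $(H,\rho)$ is a complete $\CAT(0)$ space, $\gamma_{x,y}:[0,1]\to H$ is the geodesic from $x$ to $y$, and $\E^2$ is the Euclidean plane with norm $|\cdot|$. We refer to \cite{Bacak,BH} for the inequalities
\begin{gather}
\rho^2(\gamma_{x,y}(t),z)\le(1-t)\rho^2(x,z)+t\rho^2(y,z)-t(1-t)\rho^2(x,y),\tag{CN}\label{eq:CN}\\
\rho^2(x,v)+\rho^2(y,u)\le\rho^2(x,u)+\rho^2(y,v)+2\rho(x,y)\rho(u,v),\label{eq:quad}\\
\rho(\gamma_{x,z}(t),\gamma_{y,z}(t))\le\rho(x,y).\label{eq:bus}
\end{gather}
If $H$ is locally compact, then its closed balls are compact, and so $H$ is separable. We say that $H$ has the \emph{geodesic extension property} if every nonconstant geodesic lies on a geodesic line.

\begin{thm}[Lang and Schroeder \cite{LS}]\label{thm:LS}
Every nonexpansive mapping from a nonempty subset of $\E^2$ into $H$ has a nonexpansive extension to $\E^2$.
\end{thm}

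\subsection{Tangent spaces}

The tangent space $T_pH$ consists of the vectors $t\log_px$ with $t\ge0$ and $x\in H$. The vector $\log_px$ is written $\rho(p,x)\gamma_{p,x}$ in \cite{CKK}. With $\angle_p$ the Alexandrov angle, we put
\[
g_p(s\log_px,t\log_py):=st\,\rho(p,x)\rho(p,y)\cos\angle_p(x,y),
\]
$\norm{\xi}^2:=g_p(\xi,\xi)$ and $d_p^2(\xi,\eta):=\norm\xi^2+\norm\eta^2-2g_p(\xi,\eta)$. Vectors at distance zero are identified, and $0_p:=\log_pp$. In particular, $\log_p\gamma_{p,x}(t)=t\log_px$. By Nikolaev's theorem \cite[II.3.19]{BH}, the completion $\widehat T_pH$ is a complete $\CAT(0)$ space. The following facts are standard \cite[Chapter II.3]{BH}.
\begin{enumerate}[label=(T\arabic*)]
\item $2g_p(\log_px,\log_py)\ge\rho^2(p,x)+\rho^2(p,y)-\rho^2(x,y)$. Equivalently, $\log_p$ is nonexpansive.
\item $\rho(\gamma_{p,x}(s),\gamma_{p,y}(s))/s\to d_p(\log_px,\log_py)$ as $s\to0^+$.
\item The right derivative of $s\mapsto\rho^2(\gamma_{p,y}(s),x)$ at $0$ is $-2g_p(\log_px,\log_py)$.
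\item The function $(p,x,y)\mapsto g_p(\log_px,\log_py)$ is lower semicontinuous.
\end{enumerate}

For a vector $v\ne0_p$, define $\pi_v:\widehat T_pH\to\E^2$ by
\[
\pi_v(\xi):=\norm\xi\big(\cos\angle_p(v,\xi),\,\sin\angle_p(v,\xi)\big).
\]
For $v=0_p$, put $\pi_v(\xi):=(\norm\xi,0)$. The triangle inequality for angles shows that
\begin{equation}\label{eq:pi}
\pi_v\text{ is nonexpansive},\qquad|\pi_v(\xi)|=\norm\xi,\qquad\ip{\pi_v(v)}{\pi_v(\xi)}=g_p(v,\xi).
\end{equation}
In particular,
\begin{equation}\label{eq:lip}
|g_p(v,\xi)-g_p(v,\eta)|\le\norm v\,d_p(\xi,\eta).
\end{equation}
Following \cite{GWY}, we call $H$ a \emph{Hilbert--Hadamard space} if every $\widehat T_pH$ embeds isometrically into a Hilbert space. In that case, $g_p(v,\cdot)$ is affine along the geodesics of $\widehat T_pH$.

\subsection{Barycenters}

The \emph{barycenter} of a compactly supported Borel probability measure $\mu$ on a complete $\CAT(0)$ space is the unique minimizer $p$ of $\int\rho^2(\cdot,x)\,d\mu(x)$. Jensen's inequality $\varphi(p)\le\int\varphi\,d\mu$ holds for every continuous convex function $\varphi$ \cite[Theorem 6.2]{Sturm}. Hence $p$ lies in every closed ball that contains the support of $\mu$.

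\begin{lem}\label{lem:bar}
Let $p$ be the barycenter of such a measure $\mu$ on $H$. If $\eta\in\widehat T_pH$, and $f:\widehat T_pH\to\R$ is continuous and convex with $f(0_p)=0$, then
\[
\int g_p(\eta,\log_px)\,d\mu(x)\le0\le\int f(\log_px)\,d\mu(x).
\]
\end{lem}
\begin{proof}
For $\eta=\log_py$, the first inequality follows from the minimality of $p$, (T3) and dominated convergence. It extends to all $\eta$ by homogeneity and continuity. It implies that $0_p$ is the barycenter of the image of $\mu$ under $\log_p$. The second inequality is then Jensen's inequality in $\widehat T_pH$.
\end{proof}

\section{Monotone vector fields and the surjectivity condition}

In this section, we show that the surjectivity condition is automatic in several situations. A \emph{vector field} $A$ assigns to each $p\in H$ a set $Ap\subset T_pH$. We write $\gr A$ for its graph and $\dom A$ for the set where $Ap\neq\varnothing$, and we put $|Ap|:=\inf\{\norm v: v\in Ap\}$, with $\inf\varnothing=\infty$. Everything below also holds if values in $\widehat T_pH$ are allowed, as in \cite{Chai,Pis}.

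\begin{dfn}
Two pairs $(p,v)$ and $(q,w)$, with $v\in T_pH$ and $w\in T_qH$, are \emph{monotonically related} if
\[
g_p(v,\log_pq)+g_q(w,\log_qp)\le0.
\]
A vector field $A$ is \emph{monotone} if any two elements of $\gr A$ are so related. It satisfies the \emph{surjectivity condition} if for all $\lambda>0$ and $z\in H$ there is $p\in H$ with $\lambda^{-1}\log_pz\in Ap$. It satisfies the \emph{range condition} if this holds for all $\lambda>0$ and $z\in\overline{\dom A}$.
\end{dfn}

At a singular point, $g_p(v,\cdot)$ need not be convex, so it cannot serve as $f$ in Lemma \ref{lem:bar}. We shall replace it by a convex function. The first step is to find, near an almost flat triangle, a point at which the directions to the vertices almost cancel.

\begin{lem}\label{lem:flat}
Suppose that $H$ is separable. Let $x_0,x_1,x_2\in H$, and let $\theta_0,\theta_1,\theta_2>0$ have sum $1$. Choose a comparison triangle $\bar x_0,\bar x_1,\bar x_2\in\E^2$ with $\sum_i\theta_i\bar x_i=0$, and put $V:=\sum_i\theta_i|\bar x_i|^2$. Assume that $0<r\le R$, that $|\bar x_i|\le R$ for each $i$, and that $\sum_i\theta_i\rho^2(\cdot,x_i)\ge V-r^2$ on $H$. Then there is $y\in H$ such that
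\[
\sum_i\theta_i\rho^2(y,x_i)\le V+r^2\quad\text{and}\quad\sum_i\theta_ig_y(v,\log_yx_i)\ge-4\sqrt{rR}\,\norm v\quad(\forall v\in\widehat T_yH).
\]
\end{lem}
\begin{proof}
By Theorem \ref{thm:LS}, there is a nonexpansive $\Phi:\E^2\to H$ with $\Phi(\bar x_i)=x_i$. For $e\in H$, put $\phi_e:=\frac12\rho^2(\Phi(\cdot),e)$. These functions are locally Lipschitz, and $\phi_e-\phi_{e'}$ is $\rho(e,e')$-Lipschitz by \eqref{eq:quad}. Rademacher's theorem, applied to a countable dense set of points $e$, therefore gives a set $\Omega\subset\E^2$ of full measure on which every $\phi_e$ is differentiable.

Let $B$ be the closed disc of radius $r$ about $0$, and put $\psi_i(z):=|z-\bar x_i|^2-2\phi_{x_i}(z)\ge0$. Since $\sum_i\theta_i|z-\bar x_i|^2=V+|z|^2$, every $y\in\Phi(B)$ satisfies the first assertion, and $\sum_i\theta_i\psi_i\le2r^2$ on $B$.

Take $z\in B\cap\Omega$, and put $y:=\Phi(z)$, $u_i:=\bar x_i-z$ and $w_{i,s}:=s^{-1}\log_y\Phi(z+su_i)$ for $s>0$. By (T1),
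\begin{equation}\label{eq:ws}
\liminf_{s\to0^+}g_y(w_{i,s},\log_ye)\ge-\ip{\nabla\phi_e(z)}{u_i}\qquad(\forall e\in H).
\end{equation}
Both $w_{i,s}$ and $\log_yx_i$ have norm at most $|u_i|$. Taking $e=x_i$, we get
\[
\limsup_{s\to0^+}d_y^2(w_{i,s},\log_yx_i)\le2|u_i|^2+2\ip{\nabla\phi_{x_i}(z)}{u_i}=-\ip{\nabla\psi_i(z)}{u_i}=:\omega_i(z).
\]
In particular, $\omega_i(z)\ge0$. By \eqref{eq:lip} and \eqref{eq:ws},
\[
g_y(\log_ye,\log_yx_i)\ge-\ip{\nabla\phi_e(z)}{u_i}-\rho(y,e)\sqrt{\omega_i(z)}.
\]
We have $\sum_i\theta_iu_i=-z$ and $|\nabla\phi_e(z)|\le\rho(y,e)$. Hence
\begin{equation}\label{eq:sum}
\sum_i\theta_ig_y(v,\log_yx_i)\ge-\Big(r+\sqrt{\textstyle\sum_i\theta_i\omega_i(z)}\Big)\norm v
\end{equation}
for $v=\log_ye$, and so for every $v\in\widehat T_yH$.

It remains to choose $z$. With $n$ the outer normal of $B$, the divergence theorem gives
\[
\int_B\omega_i=-\int_{\partial B}\psi_i(z)\ip{\bar x_i-z}{n}-2\int_B\psi_i\le2R\int_{\partial B}\psi_i.
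\]
Thus the mean of $\sum_i\theta_i\omega_i$ over $B$ is at most $8rR$, and some $z\in B\cap\Omega$ has $\sum_i\theta_i\omega_i(z)\le8rR$. Since $r+\sqrt{8rR}\le4\sqrt{rR}$, the result follows from \eqref{eq:sum}.
\end{proof}

\begin{prop}\label{prop:convex}
Suppose that $H$ is separable and that $y\mapsto v_y$ is an everywhere defined, single-valued, locally bounded monotone vector field. Then for each $p\in H$ there is a Lipschitz convex function $f_p:\widehat T_pH\to\R$ with $f_p(0_p)=0$ such that
\[
f_p(\log_px)=\limsup_{y\to p}g_y(v_y,\log_yx)\qquad(\forall x\in H),
\]
where $y=p$ is allowed in the upper limit.
\end{prop}
\begin{proof}
Denote the upper limit by $F(x)$, and let $L$ bound $\norm{v_y}$ near $p$. For $s,t\ge0$, it follows from \eqref{eq:lip} and (T4) that
\[
|sF(x)-tF(x')|\le L\limsup_{y\to p}d_y(s\log_yx,t\log_yx')\le L\,d_p(s\log_px,t\log_px').
\]
So $f_p(t\log_px):=tF(x)$ is well defined, and it extends to a positively homogeneous $L$-Lipschitz function on $\widehat T_pH$. Monotonicity and the continuity of $\log_y$ give
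\begin{equation}\label{eq:fv}
f_p(\log_py)+g_y(v_y,\log_yp)\le0\qquad(\forall y\in H).
\end{equation}

It suffices to show $2f_p(\xi)\le f_p(\eta_1)+f_p(\eta_2)$ when $\xi$ is the midpoint of $\eta_1\neq\eta_2$. By continuity and homogeneity, we may assume that $\eta_i=\log_px_i$. Put $x_0:=p$ and $\eta_0:=0_p$. Fix $\delta\in(0,1)$, and let $(\theta_0,\theta_1,\theta_2):=(1-\delta,\delta/2,\delta/2)$. By \eqref{eq:CN},
\[
\tfrac12d_p^2(\zeta,\eta_1)+\tfrac12d_p^2(\zeta,\eta_2)-\tfrac14d_p^2(\eta_1,\eta_2)-d_p^2(\zeta,\xi)\ge0\qquad(\forall\zeta\in\widehat T_pH).
\]
For $\zeta=t\xi$, the left side is affine in $t\ge0$ and vanishes at $t=1$, so it vanishes at $t=0$ as well. This expresses $\norm\xi^2$ in terms of $\eta_1$ and $\eta_2$. Using also the identity $(1-\delta)\norm\zeta^2+\delta d_p^2(\zeta,\xi)=d_p^2(\zeta,\delta\xi)+\delta(1-\delta)\norm\xi^2$, we obtain
\begin{equation}\label{eq:var}
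\sum_i\theta_id_p^2(\zeta,\eta_i)\ge V_0+d_p^2(\zeta,\delta\xi),\qquad V_0:=\sum_{i<j}\theta_i\theta_jd_p^2(\eta_i,\eta_j).
\end{equation}

For small $s>0$, consider the points $x_i^s:=\gamma_{p,x_i}(s)$. The corresponding number $V$ of Lemma \ref{lem:flat} is $V_s=\sum_{i<j}\theta_i\theta_j\rho^2(x_i^s,x_j^s)$. By (T1) and (T2), $0\le V_s-s^2V_0=o(s^2)$. By (T1) and \eqref{eq:var},
\begin{equation}\label{eq:var2}
\sum_i\theta_i\rho^2(y,x_i^s)\ge s^2V_0+s^2d_p^2(s^{-1}\log_py,\delta\xi)\qquad(\forall y\in H).
\end{equation}
Hence Lemma \ref{lem:flat} applies with $R:=s(\norm{\eta_1}+\norm{\eta_2})$ and $r:=(V_s-s^2V_0+s^3)^{1/2}=o(s)$. In view of \eqref{eq:var2}, it yields points $y=y_s$ such that
\begin{equation}\label{eq:ys}
s^{-1}\log_py\to\delta\xi\quad\text{and}\quad\sum_i\theta_ig_y(v_y,\log_yx_i^s)\ge-o(s)\qquad(s\to0^+).
\end{equation}

We bound the three terms of this sum from above. By \eqref{eq:fv},
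\[
g_y(v_y,\log_yx_0^s)\le-s\delta f_p(\xi)+o(s).
\]
For $i=1,2$, (T1) and \eqref{eq:bus} give $d_y(\log_yx_i^s,s\log_yx_i)\le\rho(p,y)=s\delta\norm\xi+o(s)$, whence
\[
g_y(v_y,\log_yx_i^s)\le sf_p(\eta_i)+Ls\delta\norm\xi+o(s).
\]
Inserting these bounds in \eqref{eq:ys}, dividing by $s\delta$ and letting $s\to0^+$, we get
\[
(1-\delta)f_p(\xi)\le\tfrac12f_p(\eta_1)+\tfrac12f_p(\eta_2)+L\delta\norm\xi.
\]
Letting $\delta\to0^+$ completes the proof.
\end{proof}

For a monotone vector field $A$, let $\bar A$ be the vector field whose graph consists of all pairs that are monotonically related to every element of $\gr A$. It contains every monotone extension of $A$.

\begin{thm}\label{thm:surj}
Suppose that $H$ is locally compact, $A$ is a monotone vector field, and one of the following holds:
\begin{enumerate}[label=\rm(\alph*)]
\item $\dom A=H$ and $x\mapsto|Ax|$ is locally bounded;
\item $\dom A$ is dense and $H$ has the geodesic extension property;
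\item $\dom A=H$ and $H$ is a Hilbert--Hadamard space.
\end{enumerate}
Then $\bar A$ is the unique maximally monotone extension of $A$, and it satisfies the surjectivity condition.
\end{thm}
\begin{proof}
We first choose a vector $v_y$ at every $y\in H$ so that the pairs $(y,v_y)$ are monotonically related to one another and to all elements of $\gr\bar A$. In cases (a) and (c), take $v_y\in Ay$ with $\norm{v_y}\le|Ay|+1$.

In case (b), every element of $\widehat T_yH$ has the form $\log_ye$, by geodesic extension and the compactness of balls. Moreover, $A$ is bounded on each ball $B$. Indeed, choose finitely many $(q_i,w_i)\in\gr A$ such that every point within distance $1$ of $B$ is within $1/2$ of some $q_i$. If $y\in B$ and $0_y\ne v\in Ay$, write $v/\norm v=\log_ye$ and take $i$ with $\rho(e,q_i)\le1/2$. By \eqref{eq:lip} and monotonicity,
\[
\tfrac12\norm v\le g_y(v,\log_yq_i)\le-g_{q_i}(w_i,\log_{q_i}y)\le\tfrac32\norm{w_i}.
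\]
Consequently, for each $y\in H$ there are $(y_n,\log_{y_n}e_n)\in\gr A$ with $y_n\to y$ and $(e_n)$ convergent, say to $e$. Put $v_y:=\log_ye$. These vectors are locally bounded, and the required relations pass to the limit by (T4).

In cases (a) and (b), let $f_p$ be given by Proposition \ref{prop:convex}. In case (c), let $f_p:=g_p(v_p,\cdot)$. In all cases, $f_p$ is Lipschitz and convex, $f_p(0_p)=0$, and
\begin{align}
f_p(\log_pq)+g_q(w,\log_qp)&\le0\qquad(\forall p\in H,\ \forall(q,w)\in\gr\bar A),\label{eq:beta}\\
f_p(\log_pq)+f_q(\log_qp)&\le0\qquad(\forall p,q\in H).\label{eq:alpha}
\end{align}
This is immediate in case (c). In the other cases, \eqref{eq:beta} follows by taking the upper limit that defines $f_p$, and \eqref{eq:alpha} by taking the upper limit in \eqref{eq:fv} as $y\to q$.

Let $(q,w),(q',w')\in\gr\bar A$, and let $m$ be the midpoint of $q$ and $q'$. By \eqref{eq:beta} and Lemma \ref{lem:bar},
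\[
\tfrac12g_q(w,\log_qq')+\tfrac12g_{q'}(w',\log_{q'}q)\le-f_m(\log_mq)-f_m(\log_mq')\le0.
\]
So $\bar A$ is monotone, and hence it is the unique maximally monotone extension of $A$.

Now fix $z\in H$ and $\lambda>0$, and put
\[
G(y,x):=\lambda f_y(\log_yx)-g_y(\log_yz,\log_yx),\qquad P(y,x):=G(y,x)+\tfrac12\rho^2(x,y).
\]
These functions are continuous in $x$. By \eqref{eq:alpha} and (T1), $P(y,x)+P(x,y)\le0$. By Lemma \ref{lem:bar},
\begin{equation}\label{eq:G}
\int G(y,x)\,d\mu(x)\ge0\quad\text{whenever $y$ is the barycenter of $\mu$.}
\end{equation}
Let $L$ be a Lipschitz constant of $f_z$, and let $K$ be the closed ball of radius $2\lambda L+1$ about $z$. For a finite set $Y\subset K$, every probability measure $\nu$ on $Y$ satisfies $\iint P\,d\nu\,d\nu\le0$. By von Neumann's minimax theorem, there is a probability measure $\mu$ on $Y$ with $\int P(y,x)\,d\mu(x)\le0$ for all $y\in Y$. The probability measures on $K$ form a weakly compact set, so a single $\mu$ satisfies this inequality for all $y\in K$.

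Take for $y$ the barycenter $p\in K$ of $\mu$. Then \eqref{eq:G} gives $\int\rho^2(p,x)\,d\mu(x)\le0$. Hence $\mu$ is the Dirac measure $\delta_p$, and $P(y,p)\le0$ for all $y\in K$. The choice $y=z$ shows that $\rho(z,p)\le2\lambda L$.

Finally, let $(q,w)\in\gr A$ and $y_t:=\gamma_{p,q}(t)$. For small $t>0$ we have $y_t\in K$, so $G(y_t,p)\le0$. Since $y_t$ is the barycenter of $(1-t)\delta_p+t\delta_q$, \eqref{eq:G} yields $G(y_t,q)\ge0$. With \eqref{eq:beta}, this gives
\[
g_{y_t}(\log_{y_t}z,\log_{y_t}q)+\lambda g_q(w,\log_qy_t)\le0.
\]
Letting $t\to0^+$ and using (T4), we see that $(p,\lambda^{-1}\log_pz)$ is monotonically related to $(q,w)$. Therefore $\lambda^{-1}\log_pz\in\bar Ap$.
\end{proof}

The next example satisfies both (a) and (b), except that the space is not locally compact.

\begin{exm}\label{ex}
Let $Y$ consist of three rays glued at $o$, and let $o_i$ be the point of the $i$th ray at distance $1$ from $o$. Let $e_1,e_2,e_3\in\E^2$ be unit vectors with sum zero. In $M:=\E^2\times Y$, put $z:=(0,o)$ and $x_i:=(e_i,o_i)$. Let $v_i:=(-\frac43e_i,1)\in T_{x_i}M=\E^2\times\R$, where the last coordinate points away from $o$. Then $\norm{v_i}=5/3$. For $j\ne i$ we have $\log_{x_i}x_j=(e_j-e_i,-2)$, so $g_{x_i}(v_i,\log_{x_i}x_j)=0$.

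If $m=(w,y)\in M$ and $t$ is the distance from $y$ to $o$, then
\[
\sum_ig_{x_i}(v_i,\log_{x_i}m)=1-t,\qquad\sum_ig_m(\log_mz,\log_mx_i)=3|w|^2+t+3t^2.
\]
The total is positive. So no pair $(m,\log_mz)$ is monotonically related to all three pairs $(x_i,v_i)$.

Form $H$ by attaching a ray at every point of $M$. This is a complete $\CAT(0)$ space with the geodesic extension property. Put $Ax_i:=\{v_i\}$. At every other point $p$, let $Ap$ consist of the vector of length $5/3$ that points outward along the attached ray containing $p$. Given two distinct points, not both among the $x_i$, the vector at one of them points directly away from the other. Since all vectors have the same length, $A$ is monotone.

Suppose that $p\notin M$ lies on the ray attached at $m$, and that $(p,\log_pz)$ is monotonically related to $(x_i,v_i)$. If $m\neq x_i$, this relation is equivalent to $\rho(p,z)\rho(m,x_i)+g_{x_i}(v_i,\log_{x_i}m)\le0$. Since $\rho(m,z)\le\rho(p,z)$, the pair $(m,\log_mz)$ is then related to $(x_i,v_i)$ too. The same is trivially true if $m=x_i$. As this cannot happen for all three $i$, no monotone extension of $A$ satisfies the surjectivity condition.
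\end{exm}

\section{Resolvents and one-step estimates}

In this section, we collect the estimates used in the generation theorem. Let $A$ be a monotone vector field with the range condition. For $\lambda>0$ and $x\in\overline{\dom A}$, the \emph{resolvent} $J_\lambda x$ is a point $p$ with $\lambda^{-1}\log_px\in Ap$. We put $J_0:=I$. Part (iii) below is \cite[Proposition 4.3]{CKK}, while the second inequality in (iv) was obtained in \cite{CKK} by extending geodesics.

\begin{prop}\label{prop:res}
Let $x,y\in\overline{\dom A}$ and $\lambda,\mu>0$. Then the following hold:
\begin{enumerate}[label=\rm(\roman*)]
\item $\rho^2(J_\lambda x,q)-\rho^2(x,q)\le-2\lambda g_q(w,\log_qJ_\lambda x)$ for all $(q,w)\in\gr A$.
\item $(\lambda+\mu)\rho^2(J_\lambda x,J_\mu y)\le\mu\rho^2(x,J_\mu y)+\lambda\rho^2(J_\lambda x,y)$.
\item $J_\lambda$ is single-valued and nonexpansive.
\item $|AJ_\lambda x|\le\lambda^{-1}\rho(x,J_\lambda x)\le|Ax|$.
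\end{enumerate}
\end{prop}
\begin{proof}
Let $\lambda^{-1}\log_px\in Ap$ and $(q,w)\in\gr A$. By monotonicity and (T1),
\begin{equation}\label{eq:basic}
\rho^2(p,q)+\rho^2(p,x)-\rho^2(x,q)\le-2\lambda g_q(w,\log_qp),
\end{equation}
which gives (i). If $w=\mu^{-1}\log_qy$, another use of (T1) yields
\[
(\lambda+\mu)\rho^2(p,q)\le\mu\big[\rho^2(x,q)-\rho^2(x,p)\big]+\lambda\big[\rho^2(y,p)-\rho^2(y,q)\big].
\]
This gives (ii). For $\lambda=\mu$, the right side is at most $2\lambda\rho(x,y)\rho(p,q)$ by \eqref{eq:quad}, and (iii) follows. The first inequality in (iv) holds by definition. For the second, take $q=x$ and $w\in Ax$ in \eqref{eq:basic} to get $\rho^2(p,x)\le\lambda\norm w\rho(p,x)$.
\end{proof}

The next lemma compares one resolvent step, from $x$ to $p$, with a piece of an orbit. The proof transfers the problem to the plane.

\begin{lem}\label{lem:step}
Let $x,p\in H$, $\lambda>0$ and $a:=\rho(x,p)/\lambda$. Let $u:[0,\lambda]\to H$ be $b$-Lipschitz, with
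\[
\frac{d}{dt}\rho^2(u(t),p)\le-2g_p(\lambda^{-1}\log_px,\log_pu(t))\quad\text{for almost every }t.
\]
Then the following hold:
\begin{enumerate}[label=\rm(\roman*)]
\item $\rho^2(u(\lambda),p)\le\rho^2(u(0),x)+\lambda^2a(b-a)$.
\item If $u(0)=x$ and $b\ge a$, then $\rho(u(\lambda),p)\le\frac\lambda2\sqrt{b^2-a^2}$.
\end{enumerate}
\end{lem}
\begin{proof}
After rescaling time, we may assume $\lambda=1$. Let $\pi:=\pi_{\log_px}$, $v:=\pi(\log_px)$ and $z(t):=\pi(\log_pu(t))$. By (T1) and \eqref{eq:pi}, the curve $z$ is $b$-Lipschitz, $|v|=a$, and $\ip{z'+v}{z}\le0$ almost everywhere. Put
\[
y(t):=z(t)-(1-t)v,\qquad r(t):=|y(t)|.
\]
Then $r(0)\le\rho(u(0),x)$, $r(1)=\rho(u(1),p)$ and $y'=z'+v$. Hence, almost everywhere,
\begin{equation}\label{eq:plane}
(r^2)'=2\ip{y'}{z}-2(1-t)\ip{y'}{v}\le-2(1-t)\ip{y'}{v}.
\end{equation}

(i) We have $-\ip{y'}{v}=-\ip{z'}{v}-a^2\le a(b-a)$. Integrating \eqref{eq:plane} gives the claim.

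(ii) Put $\sigma:=\sqrt{b^2-a^2}$. From $|y'-v|\le b$ and $|r'|\le|y'|$, we get $-2\ip{y'}{v}\le\sigma^2-(r')^2$. Thus \eqref{eq:plane} implies
\[
2rr'+(1-t)(r')^2\le(1-t)\sigma^2.
\]
The function $\varphi(t):=\sigma(t-t^2/2)$ satisfies this relation with equality, and $\varphi,\varphi'\ge0$. Therefore $r'\le\varphi'$ almost everywhere on the set where $r>\varphi$. So the Lipschitz function $\max\{r-\varphi,0\}$ is nonincreasing. It vanishes at $0$, and hence $r(1)\le\varphi(1)=\sigma/2$.
\end{proof}

\section{The generation of a nonexpansive semigroup and its error}

In this section, we prove the main theorem and show that its constant is sharp. We begin with the number $c_*$ of \eqref{eq:cstar}. The substitution $a=e^{-s^2/2}$ shows that $c_*^{-2}$ is the minimum of
\[
W_0(a):=\frac{-2\ln a}{(1-a)^2}\qquad(0<a<1).
\]
Differentiation gives
\begin{equation}\label{eq:W0}
\tfrac12(1-a)W_0'(a)=W_0(a)-\frac1{a(1-a)}=\frac{N(a)}{(1-a)^2},\qquad N(a):=-2\ln a-\frac{1-a}a.
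\end{equation}
Here $N'(a)=(1-2a)/a^2$, $N(1)=0$ and $N(0.28)<0$. So $N$ has exactly one zero $a_*$ in $(0,1)$, and $0.28<a_*<1/2$. The function $W_0$ decreases up to $a_*$ and increases afterwards. By \eqref{eq:W0},
\[
c_*^2=a_*(1-a_*)>1/5.
\]
Numerically, $a_*=0.28466\ldots$ and $c_*=0.45125\ldots$.

\begin{lem}\label{lem:seq}
Let $\lambda_1,\dots,\lambda_k>0$, $1>a_0\ge a_1\ge\dots\ge a_k\ge0$, $r_0=0$ and $r_1,\dots,r_k\ge0$. Suppose that
\[
r_j^2-r_{j-1}^2\le\lambda_j^2a_j(1-a_j)\quad\text{and}\quad r_j-r_{j-1}\le\frac{\lambda_j}2\sqrt{a_{j-1}^2-a_j^2}\qquad(1\le j\le k).
\]
Then $r_k^2\le c_*^2\big(\sum_j\lambda_j^2+\max_j\lambda_j^2\big)$.
\end{lem}
\begin{proof}
For $\alpha\in[0,1)$, put
\[
W(\alpha):=W_0(\max\{\alpha,a_*\}),\qquad M(\alpha):=W(\alpha)-(1-\alpha)W'(\alpha).
\]
The function $W$ is of class $C^1$, nondecreasing, and at least $c_*^{-2}$. We have $M=c_*^{-2}$ on $[0,a_*]$. On $[a_*,1)$, \eqref{eq:W0} gives
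\[
M(\alpha)=\frac2{\alpha(1-\alpha)}-W_0(\alpha)=\int_0^1\frac{2s\,ds}{(1-s(1-\alpha))^2}.
\]
It follows that $M$ is nonincreasing and that
\begin{equation}\label{eq:M}
1\le M(\alpha)\le5,\qquad\alpha^2M(\alpha)\le1.
\end{equation}
Moreover,
\begin{equation}\label{eq:key}
W(\alpha)q-\frac{W'(\alpha)}{2\alpha}q^2\le1+M(\alpha)\big(q-\alpha(1-\alpha)\big)\qquad(\forall\alpha\in(0,1),\ \forall q\in\R).
\end{equation}
Indeed, the left side is concave in $q$ and has slope $M(\alpha)$ at $q=\alpha(1-\alpha)$. Its value there is $1$ if $\alpha\ge a_*$, by \eqref{eq:W0}, and it is $\alpha(1-\alpha)/c_*^2\le1$ if $\alpha\le a_*$.

Fix $j$, and write $\lambda:=\lambda_j$, $c:=a_{j-1}$, $a:=a_j$ and $\ell:=r_j-r_{j-1}$. We claim that
\begin{equation}\label{eq:lyap}
W(a)r_j^2-W(c)r_{j-1}^2\le\lambda^2\Big[1+\tfrac23(c-a)+\tfrac14(c^2-a^2)\Big].
\end{equation}
If $\ell\le0$, the left side is nonpositive. Suppose that $\ell>0$, so that $c>a$. For $\theta\in[0,1]$, put
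\[
r(\theta):=r_{j-1}+\theta\ell,\qquad\alpha(\theta):=\sqrt{(1-\theta)c^2+\theta a^2},\qquad q(\theta):=\frac{2\ell\,r(\theta)}{\lambda^2}.
\]
The second hypothesis says that $-2\alpha\alpha'\ge4\ell^2/\lambda^2$ on $(0,1)$. Together with \eqref{eq:key}, this yields
\begin{equation}\label{eq:der}
\frac1{\lambda^2}\frac d{d\theta}\big[W(\alpha)r^2\big]\le W(\alpha)q-\frac{W'(\alpha)}{2\alpha}q^2\le1+M(\alpha)\big(q-\alpha(1-\alpha)\big).
\end{equation}
Since $2\ell\,r(\theta)=r_j^2-r_{j-1}^2+(2\theta-1)\ell^2$, the first hypothesis gives
\[
q-\alpha(1-\alpha)\le(\alpha-a)(\alpha+a-1)+(2\theta-1)\ell^2/\lambda^2.
\]
As $\alpha+a-1\le2\alpha-1\le\alpha^2$, it follows from \eqref{eq:M} that the right side of \eqref{eq:der} is at most
\[
1+(\alpha-a)+M(\alpha)(2\theta-1)\ell^2/\lambda^2.
\]
Now
\begin{gather*}
\int_0^1(\alpha-a)\,d\theta=\frac{(c-a)(2c+a)}{3(c+a)}\le\frac23(c-a),\\
\int_0^1M(\alpha)(2\theta-1)\,d\theta=\int_0^1(M(\alpha)-3)(2\theta-1)\,d\theta\le1,
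\end{gather*}
and $\ell^2/\lambda^2\le(c^2-a^2)/4$. Integrating \eqref{eq:der} therefore proves \eqref{eq:lyap}. Summing \eqref{eq:lyap} over $j$, we conclude that
\[
c_*^{-2}r_k^2\le W(a_k)r_k^2\le\sum_j\lambda_j^2+\Big(\frac23+\frac14\Big)\max_j\lambda_j^2.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $A$ be a monotone vector field on a complete $\CAT(0)$ space $H$. Suppose that either
\begin{enumerate}[label=\rm(\Roman*)]
\item $A$ satisfies the range condition, or
\item the assumptions of Theorem \ref{thm:surj} hold, in which case $J_\lambda$ denotes the resolvent of $\bar A$.
\end{enumerate}
Then, for $x\in\overline{\dom A}$, the limit $S(t)x:=\lim_kJ_{t/k}^kx$ exists uniformly for $t$ in bounded subsets of $[0,\infty)$. The mappings $S(t)$ form a semigroup of nonexpansive mappings of $\overline{\dom A}$ with continuous orbits. If $x\in\dom A$, $\lambda_1,\dots,\lambda_k>0$ and $t=\sum_j\lambda_j$, then
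\begin{equation}\label{eq:main}
\rho^2(J_{\lambda_k}\cdots J_{\lambda_1}x,S(t)x)\le|Ax|^2\min\Big\{\frac14\sum_j\lambda_j^2,\ c_*^2\Big(\sum_j\lambda_j^2+\max_j\lambda_j^2\Big)\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:equal}
\rho(J_{t/k}^kx,S(t)x)\le\min\Big\{\frac12,\ c_*\sqrt{1+\frac1k}\Big\}\,|Ax|\,\frac t{\sqrt k}\qquad(\forall t\ge0,\ \forall k\in\N).
\end{equation}
\end{thm}
\begin{proof}
In case (II), we have $\overline{\dom A}=H$ and $|\bar Ax|\le|Ax|$, and $\bar A$ satisfies (I) by Theorem \ref{thm:surj}. So it is enough to treat case (I).

Let $x\in\dom A$ and $\lambda,\mu>0$. For integers $i,j\ge0$, put
\[
D_{i,j}:=\rho^2(J_\lambda^ix,J_\mu^jx),\qquad Q_{i,j}:=(i\lambda-j\mu)^2+i\lambda^2+j\mu^2.
\]
By Proposition \ref{prop:res}(iii) and (iv), $D_{i,j}\le|Ax|^2Q_{i,j}$ when $ij=0$. For $i,j\ge1$, part (ii) gives $(\lambda+\mu)D_{i,j}\le\mu D_{i-1,j}+\lambda D_{i,j-1}$, and $Q$ satisfies the same relation with equality. By induction,
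\begin{equation}\label{eq:kob}
D_{i,j}\le|Ax|^2Q_{i,j}\qquad(\forall i,j\ge0).
\end{equation}
Hence $J_\lambda^ix$ converges to a point $S(t)x$ as $\lambda\to0^+$ and $i\lambda\to t$. Passing to the limit in \eqref{eq:kob}, we get
\[
\rho^2(J_\lambda^ix,S(t)x)\le|Ax|^2\big[(i\lambda-t)^2+i\lambda^2\big],\qquad\rho(S(s)x,S(t)x)\le|Ax|\,|s-t|.
\]
So both $J_{t/k}^kx$ and $J_\lambda^{\lceil t/\lambda\rceil}x$ converge to $S(t)x$ uniformly on bounded intervals. Since the resolvents are nonexpansive, all these convergence statements and the continuity of orbits extend to $x\in\overline{\dom A}$, and each $S(t)$ is nonexpansive. The identity $S(s+t)=S(s)S(t)$ follows from $J_\lambda^{i+j}=J_\lambda^iJ_\lambda^j$.

Next, let $x\in\dom A$ and $(q,w)\in\gr A$. Summing Proposition \ref{prop:res}(i) along the iterates $J_\lambda^ix$ and letting $\lambda\to0^+$, we obtain
\[
\rho^2(S(t)x,q)-\rho^2(S(s)x,q)\le-2\int_s^tg_q(w,\log_qS(\tau)x)\,d\tau\qquad(0\le s\le t).
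\]
As the orbit is Lipschitz, this means that
\begin{equation}\label{eq:evi}
\frac d{dt}\rho^2(S(t)x,q)\le-2g_q(w,\log_qS(t)x)\quad\text{for almost every }t.
\end{equation}

It remains to prove \eqref{eq:main}. Put $x_0:=x$, $t_0:=0$, $a_0:=|Ax|$, $r_0:=0$, and
\[
x_j:=J_{\lambda_j}x_{j-1},\qquad t_j:=t_{j-1}+\lambda_j,\qquad a_j:=\frac{\rho(x_j,x_{j-1})}{\lambda_j},\qquad r_j:=\rho(x_j,S(t_j)x).
\]
Proposition \ref{prop:res}(iv) gives $a_j\le|Ax_{j-1}|\le a_{j-1}$. Since $\lambda_j^{-1}\log_{x_j}x_{j-1}\in Ax_j$, inequality \eqref{eq:evi} allows us to apply Lemma \ref{lem:step} to the step from $x_{j-1}$ to $x_j$ and to any piece of an orbit starting in $\dom A$. Part (i) of the lemma, with $u(\tau)=S(t_{j-1}+\tau)x$ and $b=a_0$, gives
\begin{equation}\label{eq:one}
r_j^2-r_{j-1}^2\le\lambda_j^2a_j(a_0-a_j).
\end{equation}
Part (ii), with $u(\tau)=S(\tau)x_{j-1}$ and $b=a_{j-1}$, gives
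\begin{equation}\label{eq:two}
r_j\le\rho(x_j,S(\lambda_j)x_{j-1})+\rho(S(\lambda_j)x_{j-1},S(\lambda_j)S(t_{j-1})x)\le\frac{\lambda_j}2\sqrt{a_{j-1}^2-a_j^2}+r_{j-1}.
\end{equation}
Since $a_j(a_0-a_j)\le a_0^2/4$, summing \eqref{eq:one} proves the first bound in \eqref{eq:main}. For any $B>|Ax|$, the numbers $a_j/B$ and $r_j/B$ satisfy the hypotheses of Lemma \ref{lem:seq}, by \eqref{eq:one} and \eqref{eq:two}. Letting $B$ decrease to $|Ax|$ proves the second bound. Finally, \eqref{eq:equal} is the case $\lambda_j=t/k$.
\end{proof}

We next show that $c_*$ cannot be lowered, even for linear operators on the plane.

\begin{thm}\label{thm:sharp}
For $k\in\N$, let $C_k$ be the least constant such that \eqref{eq:intro} holds for all $H$ and $A$ as in Theorem \ref{thm:main} and all $t>0$. Then \eqref{eq:cstar} holds, and so $C_k=c_*+O(1/k)$. The same bounds hold if $H$ is restricted to any class of spaces that contains $\E^2$.
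\end{thm}
\begin{proof}
The upper bound is \eqref{eq:equal}. For the lower bound, put $\beta:=-\ln a_*<-\ln0.28<1.3$, so that $(1-a_*)^2=2\beta c_*^2$. Identify $\E^2$ with $\mathbb C$, and let $Ax:=\mathrm i\omega x$ with $\omega:=(e^{2\beta/k}-1)^{1/2}$. This field is monotone, with $J_\lambda x=x/(1+\mathrm i\omega\lambda)$ and $S(t)x=e^{-\mathrm i\omega t}x$. For $x=1$ and $t=k$, we get
\[
C_k\,\omega\sqrt k\ge|S(k)x|-|J_1^kx|=1-(1+\omega^2)^{-k/2}=1-a_*.
\]
Since $s/(e^s-1)\ge1-s/2$ for $s>0$, it follows that
\[
C_k^2\ge c_*^2\,\frac{2\beta/k}{e^{2\beta/k}-1}\ge c_*^2\Big(1-\frac\beta k\Big).\qedhere
\]
\end{proof}

\section*{Conclusions}

We proved the generation theorem for monotone vector fields on arbitrary complete $\CAT(0)$ spaces under the range condition (Theorem \ref{thm:main}), and we determined its worst-case error up to a factor $1+O(1/k)$ (Theorem \ref{thm:sharp}). On locally compact spaces, the assumption on the resolvents can be omitted for the three classes of Theorem \ref{thm:surj}. Example \ref{ex} shows that this fails in general, even for bounded fields with full domain.

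Our arguments leave the following questions open.
\begin{enumerate}[label=Q\arabic*.]
\item Is $C_k\le c_*$ for every $k$? That is, can the factor $\sqrt{1+1/k}$ be omitted from \eqref{eq:equal}?
\item Can the local boundedness be omitted from Theorem \ref{thm:surj}(a)?
\end{enumerate}

\end{document}
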